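# Gradient descent of the frame potential is almost always geometric

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Unit norm tight frames may be computed by descending the gradient of the frame potential. The known guarantees of a geometric rate for this iteration require either a nondegeneracy condition at every step, or a nearly tight initial frame whose size is relatively prime to the dimension. We remove these requirements. For any $M\geq N\geq 2$, in real or complex space, and for any fixed step size below $1/(2M)$, the descent from almost every sequence of $M$ unit vectors in dimension $N$ converges to a full spark unit norm tight frame at a geometric rate, which may depend on the starting point. We also show that if the limit is tight but the convergence is not geometric, then the excess potential after $k$ steps is asymptotic to a positive multiple of $k^{-2}$. We bound this multiple in terms of $\gcd(M,N)$, and the bound is attained in the complex case whenever $M>N$.

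## 1. Introduction

Let $\mathbb H_N$ be $\mathbb R^N$ or $\mathbb C^N$, let $M\geq N\geq2$, and let $d:=\gcd(M,N)$. We identify a sequence $\{f_m\}_{m=1}^M$ in $\mathbb H_N$ with its *synthesis* operator, the $N\times M$ matrix $F$ with these columns, and write $\mathbb S_N^M$ for the set of sequences of unit vectors. Such an $F$ is a *unit norm tight frame* if its *frame* operator $FF^*$ equals $\frac MN\mathrm I$. It has *full spark* if any $N$ of its vectors are independent. It is *orthogonally partitionable* if its vectors split into two nonempty, mutually orthogonal groups.

The failure of tightness is measured by the *frame potential* $\mathrm{FP}(F):=\sum_{m,m'}|\langle f_m,f_{m'}\rangle|^2$ of [3]. Indeed, with $X=X(F):=FF^*-\frac MN\mathrm I$ and with $\|\cdot\|$ the Hilbert–Schmidt norm,
$$E(F):=\mathrm{FP}(F)-\tfrac{M^2}{N}=\|X\|^2 .$$
Casazza and Fickus [6] minimize $E$ by iterating the map $\Phi$ that moves each vector along a great circle:
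$$f_m\mapsto\cos(t\|g_m\|)f_m-\frac{\sin(t\|g_m\|)}{\|g_m\|}\,g_m,\qquad g_m:=Xf_m-\langle Xf_m,f_m\rangle f_m. \tag{1}$$
Here $f_m$ stays in place if $g_m=0$. Write $F_k:=\Phi^k(F_0)$ and $E_k:=E(F_k)$. For $t=1/(4M)$, Theorem 5 of [6] gives
$$E_{k+1}\leq\Bigl(1-\frac{\delta(F_k)^2}{2M}\Bigr)E_k,\qquad \delta(F):=\inf_{\{e_n\}}\max_m\min_n|\langle f_m,e_n\rangle|, \tag{2}$$
where $\{e_n\}$ ranges over orthonormal bases. This is a geometric rate if the numbers $\delta(F_k)$ stay away from zero, a question left open there.

In this paper, we prove a geometric rate without such a hypothesis. Fix any $t\in(0,\frac1{2M})$. Our main result, Theorem 10, states that for all $F_0$ in an open set of full measure, the $F_k$ converge to a full spark unit norm tight frame, and
$$E_{k+1}\leq(1-c)E_k\quad\text{for all }k\geq0,$$
where $c>0$ depends on $F_0$ and $t$. In the next section, we collect basic estimates and show that the limit is almost always tight. In the third section, we show that a descent with a tight limit is either geometric or satisfies
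$$0<\lim_{k\to\infty}k^2E_k\leq\frac{N(d^2-1)}{48t^2}. \tag{3}$$
The upper bound is attained in the complex case for every $M>N$, so slow descents do exist. In the fourth section, we show that they form a null set, and then return to $\delta$.

The closest earlier work is by Casazza, Fickus and Mixon [7]. They prove a geometric rate for (1) when the iterates are nearly tight and stay uniformly far from being orthogonally partitionable. They verify this when $d=1$ and $F_0$ is sufficiently tight; for $d>1$ they modify the algorithm. The continuous gradient flow carries every full spark frame to a tight one [13, 14]. The proofs of that fact use that the flow moves all of the vectors by one linear map, up to scaling. This argument is not available for (1), which replaces $f_m$ by a multiple of $(c_m\mathrm I-X)f_m$ with $c_m$ depending on $m$. Generic unit norm tight frames have full spark [5], but this alone does not prevent a descent from favoring the others.

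Several of our tools have precedents. Theorem 4 combines the standard methods of [1] and [12]. The exponent in Lemma 3 is familiar for moment maps [15, 17], and the arithmetic of $M/N$ is used in a related way in [4, 7]. The rescaled system in Theorem 6 is of the kind studied for quiver flows in [8], and slow two-block asymptotics for the Tyler and Sinkhorn iterations appear in [9]. Rescaling is used in [2] to show that gradient flows avoid certain degenerate saddles, whereas the points we must avoid are global minimizers. For geometric convergence under a spectral gap hypothesis, or from almost every point of a family of initializations, in other problems see [11] and [10], respectively.

## 2. The gradient step of the frame potential

From now on $t\in(0,\frac1{2M})$ is fixed, and measure means surface measure on $\mathbb S_N^M$. Matrices carry the real inner product $(A,B):=\mathrm{ReTr}(B^*A)$. For self-adjoint $Y$, let $\sigma(Y)$ be the difference between its largest and smallest eigenvalues, and put
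$$\Gamma_F(Y):=\mathrm{diag}\bigl(\langle Yf_m,f_m\rangle\bigr)_{m=1}^M,\qquad L_FY:=YF-F\,\Gamma_F(Y).$$
We write $\Gamma=\mathrm{diag}(\gamma_m):=\Gamma_F(X)$ and $G:=L_FX$. The columns of $G$ are the $g_m$ of (1), and $4G$ is the gradient of $E$ on $\mathbb S_N^M$. Subscripts $k$ and primes indicate the frame at which these quantities are evaluated.

The operator $L_F$ maps into the tangent space of $\mathbb S_N^M$ at $F$. On that space its adjoint is $L_F^*V=\frac12(VF^*+FV^*)$, and so
$$L_F^*L_FY=\tfrac12(YFF^*+FF^*Y)-F\,\Gamma_F(Y)F^*. \tag{4}$$
As observed in [6], the squared norm of the $m$th column of $L_FY$ is the variance of the eigenvalues of $Y$ under the weights $|\langle f_m,e_n\rangle|^2$, where $\{e_n\}$ is an orthonormal eigenbasis of $Y$. This variance is at most $\sigma(Y)^2/4\le\|Y\|^2/2$. Hence
$$\|L_FY\|^2\leq\tfrac M2\|Y\|^2. \tag{5}$$
Note also that $\sigma(X)\le M$, that $\Phi$ is real analytic, and that $\Phi(F)=F-tG+O(\|G\|^2)$. We start from the known descent estimate:

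**Lemma 1** (Theorems 2 and 3 of [6]; Theorem 2 of [7])**.** *With $\eta:=4t(1-2Mt)>0$, every $F\in\mathbb S_N^M$ satisfies*
$$\|\Phi(F)-F\|\leq t\|G\|,\qquad E(\Phi(F))\leq E(F)-\eta\|G\|^2.$$

The next identity compares the gradients at two frames, which need not be close.

**Lemma 2.** *For $F,F'\in\mathbb S_N^M$, let $V:=F-F'$ and $Y:=X-X'$. Then*
$$(G-G',V)=\tfrac12\|Y\|^2+\tfrac12(XV-V\Gamma,V)+\tfrac12(X'V-V\Gamma',V). \tag{6}$$
*Moreover, $|(XV-V\Gamma,V)|\le\sigma(X)\|V\|^2$ for every matrix $V$.*

*Proof.* Let a bar denote the average of a primed and an unprimed quantity. Then
$$G-G'=\bar XV-V\bar\Gamma+Y\bar F-\bar F(\Gamma-\Gamma').$$
We have $\mathrm{Re}\langle\bar f_m,v_m\rangle=\frac12(\|f_m\|^2-\|f_m'\|^2)=0$, so the last term is orthogonal to $V$. Since $Y=V\bar F^*+\bar FV^*$, we have $(Y\bar F,V)=\frac12\|Y\|^2$. This gives (6). The final claim holds because each $\gamma_m$ lies between the extreme eigenvalues of $X$. ☐

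We also need lower bounds on the gradient that do not involve $\delta$.

**Lemma 3.** *Let $F\in\mathbb S_N^M$.*

(a) *If $\|X\|\leq N^{-3/2}$, then $\|G\|^2\geq N^{-3/2}\|X\|^3$.*

(b) *If $X=0$ and $d=1$, then $\|L_FY\|^2\geq2N^{-3}\|Y\|^2$ for all traceless self-adjoint $Y$.*

*Proof.* Write a self-adjoint $Y$ as a multiple of $\mathrm I$ plus $\sum_{\ell=1}^{N-1}h_\ell Q_\ell$, where $Q_\ell$ projects onto its top $\ell$ eigenvectors and $h_\ell\geq0$. Put $a_{m\ell}:=\|Q_\ell f_m\|^2$ and $s_\ell:=\mathrm{Tr}(Q_\ell X)$, so that $\sum_ma_{m\ell}=\ell M/N+s_\ell$. Indicators of nested events have nonnegative covariance, and $a(1-a)\geq\frac12\mathrm{dist}(a,\mathbb Z)$ on $[0,1]$. The variance formula therefore gives
$$\|L_FY\|^2\geq\sum_\ell h_\ell^2\sum_ma_{m\ell}(1-a_{m\ell})\geq\frac12\sum_\ell h_\ell^2\,\mathrm{dist}\Bigl(\frac{\ell M}N+s_\ell,\mathbb Z\Bigr). \tag{7}$$

For (a), take $Y=X$. As $X$ is traceless, $0\leq s_\ell\leq\frac12\sqrt N\|X\|\leq\frac1{2N}$. Since $\ell M/N$ is a multiple of $1/N$, the distance in (7) is at least $s_\ell$. Also $\|X\|^2=\sum_\ell h_\ell s_\ell$, so
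$$\|X\|^4\leq\Bigl(\sum_\ell h_\ell^2s_\ell\Bigr)\Bigl(\sum_\ell s_\ell\Bigr)\leq2\|G\|^2\cdot\tfrac12N^{3/2}\|X\|.$$
For (b), each distance in (7) is at least $1/N$, while $\|Y\|^2\leq\frac N4(\sum h_\ell)^2\leq\frac{N^2}4\sum h_\ell^2$. ☐

These facts settle the question of convergence, though not of its rate.

**Theorem 4.** *Preimages of null sets under $\Phi$ are null. For every $F_0\in\mathbb S_N^M$, the limit $F_\infty:=\lim F_k$ exists. The set $\mathcal B$ of those $F_0$ for which $F_\infty$ is tight is open and has full measure, and $F_0\mapsto F_\infty$ is continuous on $\mathcal B$. For each $F_0\in\mathcal B$,*
$$\|X_k\|=O(k^{-1}),\qquad\|F_k-F_\infty\|\leq t\sum_{j\geq k}\|G_j\|=O(k^{-1/2}). \tag{8}$$

*Proof.* Let $e:=\lim E_k$. By the Łojasiewicz inequality for analytic functions (see [1]) and compactness, there are $c>0$ and $\theta\in[\frac12,1)$ with $\|G_k\|\geq c(E_k-e)^\theta$ for large $k$. Lemma 1 and concavity then give
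$$(E_k-e)^{1-\theta}-(E_{k+1}-e)^{1-\theta}\geq(1-\theta)c\eta\|G_k\|. \tag{9}$$
Thus $\sum\|G_k\|<\infty$, and the $F_k$ converge to a critical point.

Once $E_k<N^{-3}$, Lemmas 1 and 3 give $E_{k+1}\leq E_k-\eta N^{-3/2}E_k^{3/2}$. Hence $E_k^{-1/2}$ increases by at least $\frac12\eta N^{-3/2}$ at each step, and $E_k=O(k^{-2})$. So $\mathcal B=\bigcup_k\{F_0:E_k<N^{-3}\}$, which is open. For such $k$, (9) holds with $e=0$, $\theta=\frac34$ and $c=N^{-3/4}$, whence $\sum_{j\geq k}\|G_j\|\leq4\eta^{-1}N^{3/4}E_k^{1/4}$. This proves (8). It also shows that the convergence is locally uniform on $\mathcal B$, so the limit map is continuous.

At a critical point $F$, the derivative of $\Phi$ is $\mathrm I-tH$, where $4H$ is the Hessian of $E$. Letting $F'\to F$ in (6) and using (5), we find that for tangent $V$,
$$(HV,V)=2\|L_F^*V\|^2+(XV-V\Gamma,V)\leq2M\|V\|^2.$$
So $\mathrm I-tH$ is invertible. The Jacobian of $\Phi$ is therefore a nonzero analytic function on the connected manifold $\mathbb S_N^M$, and $\Phi$ is a local diffeomorphism off a null set. This proves the claim on preimages.

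Finally, suppose $F$ is critical but not tight; here we follow [3, 13]. Each $f_m$ is an eigenvector of $X$, whose extreme eigenvalues satisfy $x_+>0>x_-$. If the top eigenspace has dimension $n$, then it contains $n(\frac MN+x_+)>n$ of the $f_m$. Choose $b\neq0$ supported on their indices with $Fb=0$, and a unit eigenvector $u$ for $x_-$. Then $V:=ub^*$ is tangent, $L_F^*V=0$, and $(HV,V)=(x_--x_+)\|b\|^2<0$. Thus $\mathrm I-tH$ has an eigenvalue greater than $1$.

By the center-stable manifold theorem [16, Theorem III.7], such a fixed point has an open neighborhood in which the points whose forward orbits never leave lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover the nontight critical points. Every $F_0\notin\mathcal B$ is therefore mapped by some $\Phi^k$ into one of countably many null sets. ☐

## 3. The two rates of gradient descent

We now refine (8). We will repeatedly sum a recurrence backwards from infinity, in the following form.

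**Lemma 5.** *Let $\rho>-1$ and $K\geq1$. Suppose that $u_k,e_k\geq0$ satisfy $u_{k+1}\geq(1+\frac\rho k)u_k-e_k$ for $k\geq K$, and that $k^{-\rho}u_k\to0$. Then*
$$u_K\leq C_\rho\sum_{k\geq K}(K/k)^\rho e_k,$$
*where $C_\rho$ depends only on $\rho$.*

*Proof.* The product $\Pi_k:=\prod_{j=K}^{k-1}(1+\rho/j)$ is within constant factors of $(k/K)^\rho$, the constants depending only on $\rho$. Now sum the inequalities $u_k/\Pi_k-u_{k+1}/\Pi_{k+1}\leq e_k/\Pi_{k+1}$. ☐

Fix $F_0\in\mathcal B$. Join two indices when the corresponding vectors of $F_\infty$ are not orthogonal, and let $\mathcal I_1,\dots,\mathcal I_p$ be the components of this graph. Let $P_a$ project onto the span of the vectors of $F_\infty$ indexed by $\mathcal I_a$, and let $N_a$ be its rank. The $P_a$ are mutually orthogonal and sum to $\mathrm I$. Tightness gives $|\mathcal I_a|=N_aM/N$, so $N_a$ is a multiple of $N/d$, and $p\leq d$.

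Write $L_k:=L_{F_k}$ and $L_\infty:=L_{F_\infty}$. We have $L_\infty Y=0$ exactly when every vector of $F_\infty$ is an eigenvector of $Y$, so the kernel of $L_\infty$ is spanned by the $P_a$. Let $\lambda$ be the least nonzero eigenvalue of $L_\infty^*L_\infty$. By (5), the spectrum of $2tL_\infty^*L_\infty$ lies in $[0,\frac12)$.

**Theorem 6.** *For every $F_0\in\mathcal B$, there are real numbers $\nu_1,\dots,\nu_p$ such that*
$$2tkX_k\to\sum_{a=1}^p\nu_aP_a,\qquad\sum_{a=1}^pN_a\nu_a=0. \tag{10}$$
*If all $\nu_a$ vanish, then*
$$\|X_{k+1}\|\leq(1-2t\lambda+o(1))\|X_k\|. \tag{11}$$
*Otherwise $M>N$, the frame $F_\infty$ is orthogonally partitionable, and (3) holds.*

*Proof.* Constants in this proof may depend on $F_0$. Put $\Delta_k:=F_k-F_\infty$, and decompose
$$X_k=D_k+Z_k,\qquad D_k=\sum_a\mu_a(k)P_a,\qquad Z_k\perp\ker L_\infty.$$

*Step 1: the part $Z_k$ is small.* We first show that
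$$\Delta_kF_\infty^*=O(k^{-1}). \tag{12}$$
Its self-adjoint part is $\frac12(X_k-\Delta_k\Delta_k^*)$, which is $O(k^{-1})$ by (8). For its skew part, note that (8) gives
$$\Delta_kF_\infty^*=t\sum_{j\geq k}G_jF_j^*+O\Bigl(\sum_{j\geq k}\|G_j\|\bigl(\|\Delta_j\|+\|G_j\|\bigr)\Bigr)=t\sum_{j\geq k}G_jF_j^*+O(k^{-1}),$$
and that each $G_jF_j^*=X_jF_jF_j^*-F_j\Gamma_jF_j^*$ is self-adjoint.

Let $J_a$ be the $M\times M$ coordinate projection onto $\mathcal I_a$. Then $F_\infty J_a=P_aF_\infty$ and $\Gamma_{F_k}(P_a)=J_a+O(\|\Delta_k\|^2)$. Hence, by (12),
$$F_k\Gamma_{F_k}(P_a)F_k^*=\tfrac MNP_a+\Delta_kF_\infty^*P_a+P_aF_\infty\Delta_k^*+O(k^{-1})=\tfrac MNP_a+O(k^{-1}).$$
By (4), it follows that $L_k^*L_kP_a=O(k^{-1})$. We also have $L_k^*L_k=L_\infty^*L_\infty+O(k^{-1/2})$ and
$$X_{k+1}=X_k-2tL_k^*L_kX_k+O(\|X_k\|^2).$$
Projecting onto the orthogonal complement of $\ker L_\infty$ yields
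$$\|Z_{k+1}\|\leq\bigl(1-2t\lambda+O(k^{-1/2})\bigr)\|Z_k\|+O(k^{-1})\|D_k\|. \tag{13}$$
Since $D_k=O(k^{-1})$, we conclude that $Z_k=O(k^{-2})$.

*Step 2: the overlaps between blocks.* Let $f_m(k)$ be the $m$th vector of $F_k$. For $m\in\mathcal I_a$ and $b\neq a$, the vector $y_k:=P_bf_m(k)$ is $O(k^{-1/2})$. Consequently $\gamma_m=\mu_a+O(k^{-2})$. In (1), the coefficients of $f_m$ and $-g_m$ are $1+O(k^{-2})$ and $t+O(k^{-2})$. Applying $P_b$ to (1) thus gives
$$y_{k+1}=\bigl(1-t(\mu_b-\mu_a)+O(k^{-2})\bigr)y_k+O(\|Z_k\|). \tag{14}$$
For $a\neq b$, define the bounded nonnegative sequences
$$W_{ab}(k):=2tk\sum_{m\in\mathcal I_a}\|P_bf_m(k)\|^2.$$
Since $N_b\mu_b=\mathrm{Tr}(P_bX_k)=\sum_m\|P_bf_m(k)\|^2-|\mathcal I_b|$, we have $2tk\mu_b(k)=\nu_b(W(k))$, where
$$\nu_b(W):=\frac1{N_b}\sum_{a\neq b}(W_{ab}-W_{ba}). \tag{15}$$
Taking squared norms in (14) gives, with the right side evaluated at $W(k)$,
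$$W_{ab}(k+1)=W_{ab}+\tfrac1kW_{ab}(1-\nu_b+\nu_a)+O(k^{-3/2}). \tag{16}$$

*Step 3: proof of (10).* Let
$$\Theta(W):=\tfrac12\sum_bN_b\nu_b^2-\sum_{a\neq b}W_{ab},\qquad\Lambda(W):=\sum_{a\neq b}W_{ab}(1-\nu_b+\nu_a)^2,$$
and let $\Theta_k,\Lambda_k$ be their values at $W(k)$. Since $\partial\Theta/\partial W_{ab}=\nu_b-\nu_a-1$, (16) gives $\Theta_{k+1}=\Theta_k-\Lambda_k/k+O(k^{-3/2})$. As $\Theta_k$ is bounded and $\Lambda_k\geq0$, we get $\sum\Lambda_k/k<\infty$. Together with $\Lambda_{k+1}-\Lambda_k=O(k^{-1})$, this forces $\Lambda_k\to0$.

Let $W$ be a limit point of $W(k)$, and draw an arrow from $a$ to $b$ when $W_{ab}>0$. Since $\Lambda(W)=0$, we have $\nu_b=\nu_a+1$ along every arrow. By (15), $\sum N_a\nu_a=0$ over each component of the underlying undirected graph. These conditions determine $\nu(W)$ from the arrows. So the bounded sequence $\nu(W(k))$ has finitely many limit points. Its increments tend to zero, and therefore it converges. As $kZ_k\to0$, this proves (10).

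*Step 4: the case $\nu\neq0$.* Here $p\geq2$, so $F_\infty$ is orthogonally partitionable. If $M=N$, then $F_\infty$ is invertible, and (12) gives $\Delta_k=O(k^{-1})$. That would force $W(k)\to0$ and $\nu=0$, so $M>N$.

By (10), $4t^2k^2E_k\to\sum N_a\nu_a^2>0$. To bound this sum, take a component of the graph in Step 3, and list each of its values $\nu_a$ exactly $N_ad/N$ times. In increasing order, we obtain numbers $z_1,\dots,z_q$ with sum zero and consecutive gaps at most $1$. Hence
$$\sum_iz_i^2=\frac1q\sum_{i<j}(z_i-z_j)^2\leq\frac1q\sum_{i<j}(i-j)^2=\frac{q^3-q}{12}. \tag{17}$$
The values of $q$ for the different components add up to $d$. Thus $\sum N_a\nu_a^2\leq\frac Nd\cdot\frac{d^3-d}{12}$, which is (3).

*Step 5: the case $\nu=0$.* Now (14) gives $\|y_{k+1}\|\geq(1-\frac1{4k})\|y_k\|-O(k^{-2})$ for large $k$. By Lemma 5 with $\rho=-\frac14$, every $y_k$ is $O(k^{-1})$. Then $D_k=O(k^{-2})$ by (15), so the factor in (14) is $1+O(k^{-2})$. The product of such factors converges and $y_k\to0$, so summing backwards gives
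$$\|y_k\|=O(r_k),\qquad r_k:=\sum_{j\geq k}\|Z_j\|=O(k^{-1}).$$
By (15) again, $\|D_k\|=O(r_k^2)$. Summing (13) over indices at least $k$, we obtain
$$r_{k+1}\leq(1-2t\lambda+o(1))r_k+O\Bigl(\sum_{j\geq k}j^{-1}r_j^2\Bigr)\leq(1-2t\lambda+o(1))r_k,$$
where we used $r_j^2=O(j^{-1})\,r_k$ for $j\geq k$. Hence $\|Z_k\|=r_k-r_{k+1}\geq t\lambda r_k$ for large $k$, and so $\|D_k\|=O(k^{-1})\|Z_k\|$. Now (11) follows from (13). ☐

Slow descents do occur, and the constant in (3) cannot be improved.

**Theorem 7.** *Suppose that $\mathbb H_N=\mathbb C^N$ and $M>N$, or that $\mathbb H_N=\mathbb R^N$ and $M=2N$. Then some $F_0\in\mathcal B$ satisfies $\lim k^2E_k=N(d^2-1)/(48t^2)$.*

*Proof.* Let $M_0:=M/d$, $N_0:=N/d$ and $\zeta:=e^{2\pi i/M_0}$; in the real case $\zeta=-1$. Label an orthonormal basis as $e_{a,n}$, with $1\leq a\leq d$ and $1\leq n\leq N_0$, and let $Ue_{a,n}:=\zeta^{n-a}e_{a,n}$. Consider frames of the form
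$$\{U^jz_a:0\leq j<M_0,\ 1\leq a\leq d\},$$
where $z_a$ is a unit vector in the span of $e_{a,1},\dots,e_{a,N_0}$ and, if $a\geq2$, of $e_{a-1,N_0}$. Let $\varepsilon_a$ be its coordinate along this last vector.

Since $N_0+1\leq M_0$, the basis vectors occurring in $z_a$ have distinct eigenvalues under $U$. Thus $X$ is diagonal, and $\Phi$ preserves this form; compare Proposition 3 of [7]. Specifically, if $g$ and $\gamma$ are the quantities $g_m$ and $\gamma_m$ belonging to $z_a$, then $\Phi$ multiplies $\varepsilon_a$ by
$$\cos(t\|g\|)-\frac{\sin(t\|g\|)}{\|g\|}\bigl(\langle Xe_{a-1,N_0},e_{a-1,N_0}\rangle-\gamma\bigr)\geq\cos\tfrac14-\tfrac12>0. \tag{18}$$

The choice $z_a=N_0^{-1/2}\sum_ne_{a,n}$ is tight. As $\mathcal B$ is open, we may take a nearby $F_0\in\mathcal B$ of the above form with all $\varepsilon_a\neq0$. The diagonal entries of $X$ at the $e_{b,n}$ with $b<a$ add up to $M_0|\varepsilon_a|^2$. So $|\varepsilon_a(k)|^2=O(k^{-1})$ by (8). The limit therefore splits into $d$ orthogonal groups, and since $p\leq d$, we may take $P_a$ to be the projection onto the span of $\{e_{a,n}\}_n$.

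By (10), the factor (18) is $1-(\nu_{a-1}-\nu_a+o(1))/(2k)$. Thus $|\varepsilon_a(k)|^2=k^{-(\nu_{a-1}-\nu_a)+o(1)}$, and we must have $\nu_{a-1}-\nu_a\geq1$. The computation in (17), with its inequality reversed, gives $\sum N_a\nu_a^2\geq N(d^2-1)/12$. Theorem 6 gives the opposite inequality. ☐

## 4. Gradient descent from almost every frame

It remains to show that the slow descents form a null set. The idea is that when $F_\infty$ lacks full spark, one of its vanishing minors is amplified by $\Phi$ almost as quickly as any two descents can separate. For this minor to tend to zero along two descents, its values must already nearly agree.

For $B\subseteq\{1,\dots,M\}$ with $|B|=N$, let $F_B$ be the corresponding submatrix of $F$, and put $\gamma_B:=\sum_{m\in B}\gamma_m$. We first compare a single step at two frames.

**Lemma 8.** *There is a constant $C$, depending only on $M$, $N$ and $t$, with the following property. Let $F,F'\in\mathbb S_N^M$ satisfy $\|X\|,\|X'\|\leq\xi\leq1$. Put $V:=F-F'$, $Y:=X-X'$ and $\sigma:=\max\{\sigma(X),\sigma(X')\}$. Then*
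$$\|\Phi(F)-\Phi(F')\|^2+\tfrac t4\|Y\|^2\leq(1+2t\sigma+C\xi^2)\|V\|^2, \tag{19}$$
$$|\det\Phi(F)_B-(1+t\gamma_B)\det F_B|\leq C\xi^2. \tag{20}$$
*If also $|\det F_B'|\leq\xi$, then $u:=\det F_B-\det F_B'$ and $u^+:=\det\Phi(F)_B-\det\Phi(F')_B$ satisfy*
$$|u^+-(1+t\gamma_B)u|\leq C(\xi\|Y\|+\xi^2\|V\|). \tag{21}$$

*Proof.* For any matrix $F$ and any self-adjoint $S$, let $\Psi(F,S)$ be given by (1) with $S$ in place of $X$. This is an analytic function of $(F,S)$, and $\Phi(F)=\Psi(F,X)$. To first order in $S$, it equals $(\mathrm I-tS)F(\mathrm I+t\Gamma_F(S))$. Thus
$$\Psi(F,S)=F-tL_FS+R_1(F,S),$$
$$\det\Psi(F,S)_B=\Bigl(1-t\,\mathrm{Tr}S+t\sum_{m\in B}\langle Sf_m,f_m\rangle\Bigr)\det F_B+R_2(F,S),$$
where the $R_i$ are analytic and vanish to second order at $S=0$. As $\mathrm{Tr}X=0$, this gives (20).

On the convex set where $\|F\|\leq\sqrt M$ and $\|S\|\leq\xi$, the derivatives of $R_i$ in $S$ and in $F$ are $O(\xi)$ and $O(\xi^2)$, respectively. Hence
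$$\|R_i(F,X)-R_i(F',X')\|=O(\xi\|Y\|+\xi^2\|V\|). \tag{22}$$
Now $u^+-(1+t\gamma_B)u=t(\gamma_B-\gamma_B')\det F_B'+R_2(F,X)-R_2(F',X')$, and $\gamma_B-\gamma_B'=O(\|Y\|+\xi\|V\|)$. This proves (21).

For (19), write $\Phi(F)-\Phi(F')=V-t(G-G')+R$, with $R$ bounded by (22). We have $G-G'=L_FY+O(\xi\|V\|)$ and $\|Y\|=O(\|V\|)$. By Lemma 2, by (5) with $tM<\frac12$, and by (22), respectively,
$$\begin{aligned}
-2t(G-G',V)&\leq-t\|Y\|^2+2t\sigma\|V\|^2,\\
\|t(G-G')-R\|^2&\leq\tfrac t2\|Y\|^2+O(\xi^2\|V\|^2),\\
2(R,V)&\leq\tfrac t4\|Y\|^2+O(\xi^2\|V\|^2).
\end{aligned}$$
Adding these to $\|V\|^2$ gives (19). ☐

We now iterate these estimates, using Theorem 6 to choose the minor.

**Theorem 9.** *The set of $F_0\in\mathcal B$ for which $F_\infty$ does not have full spark is null.*

*Proof.* Let $F_0$ be such a point. Then $M>N$, since a tight frame with $M=N$ is a basis. By (10),
$$tk\,\sigma(X_k)\to\omega:=\tfrac12\bigl(\max_a\nu_a-\min_a\nu_a\bigr)\geq0,\qquad tk\,\gamma_m(F_k)\to\tfrac12\nu_a\quad(m\in\mathcal I_a).$$

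*Step 1: choosing a minor.* We claim that for some $B$, the matrix $(F_\infty)_B$ has rank $N-1$ and $tk\,\gamma_B(F_k)\to\omega$.

If $\nu=0$, any $B$ of rank $N-1$ will do. To find one, start with a dependent set of $N$ vectors. While its rank is below $N-1$, exchange a redundant vector for a frame vector outside its span.

If $\nu\neq0$, choose a basis of $\mathbb H_N$ from $F_\infty$; it has $N_c$ indices in each $\mathcal I_c$. Let $\nu_a$ be largest and $\nu_b$ smallest. Add a further index from $\mathcal I_a$, which is possible as $|\mathcal I_a|>N_a$, and delete one from $\mathcal I_b$. The resulting $B$ has rank $N-1$, and
$$tk\,\gamma_B(F_k)\to\tfrac12\Bigl(\sum_cN_c\nu_c+\nu_a-\nu_b\Bigr)=\omega.$$

Let $\varphi_B(F):=\mathrm{Re}\det F_B$. Its gradient on $\mathbb S_N^M$ is nonzero at $F_\infty$: we may move a redundant vector of $(F_\infty)_B$ in a suitable direction orthogonal to the span of the others.

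Choose a rational $\rho$ with $\omega-\frac18<\rho<\omega$. By (8), $\det(F_k)_B=O(k^{-1/2})$. By (20), for large $k$,
$$|\det(F_{k+1})_B|\geq(1+\tfrac\rho k)|\det(F_k)_B|-O(k^{-2}).$$
As $\rho>-\frac18$, Lemma 5 improves the first bound to $\det(F_k)_B=O(k^{-1})$. So there is a positive integer $n$ such that, for all $k\geq n$,
$$\begin{gathered}
\|X_k\|\leq\frac nk,\qquad|\det(F_k)_B|\leq\frac nk,\qquad\|\nabla\varphi_B(F_k)\|\geq\frac1n,\\
t\gamma_B(F_k)\geq\frac\rho k,\qquad t\sigma(X_k)\leq\frac{\rho+1/8}k.
\end{gathered} \tag{23}$$
There are only countably many triples $(B,\rho,n)$. It thus suffices to fix one, with $\rho>-\frac18$, and to show that the compact set $\mathcal N$ of all $F_0$ satisfying (23) is null.

*Step 2: comparing two descents.* Take $F_0,F_0'\in\mathcal N$ and $K\geq n$, and let $V_k,Y_k,u_k$ be as in Lemma 8 for the pair $F_k,F_k'$. Constants $C$ below depend only on $M,N,t,\rho,n$. Put $\rho':=\rho+\frac18>0$. By (19) with $\xi=n/k$,
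$$\|V_{k+1}\|^2+\tfrac t4\|Y_k\|^2\leq\Bigl(1+\frac{2\rho'}k+\frac C{k^2}\Bigr)\|V_k\|^2.$$
The product of these factors from $K$ to $k$ is comparable to $(k/K)^{2\rho'}$. Dividing by it and telescoping gives
$$\|V_k\|\leq C(k/K)^{\rho'}\|V_K\|,\qquad\sum_{k\geq K}(K/k)^{2\rho'}\|Y_k\|^2\leq C\|V_K\|^2. \tag{24}$$
Meanwhile, (21) and (23) give
$$|u_{k+1}|\geq(1+\tfrac\rho k)|u_k|-C\bigl(k^{-1}\|Y_k\|+k^{-2}\|V_k\|\bigr),$$
and $k^{-\rho}|u_k|\leq2nk^{-1-\rho}\to0$. By Lemma 5, the Cauchy–Schwarz inequality and (24),
$$\begin{aligned}
|u_K|&\leq C\sum_{k\geq K}(K/k)^\rho\bigl(k^{-1}\|Y_k\|+k^{-2}\|V_k\|\bigr)\\
&\leq C\Bigl[\Bigl(\sum_{k\geq K}(k/K)^{1/4}k^{-2}\Bigr)^{1/2}+\sum_{k\geq K}(k/K)^{1/8}k^{-2}\Bigr]\|V_K\|\\
&\leq CK^{-1/2}\|V_K\|.
\end{aligned}$$

*Step 3: conclusion.* Fix $K\ge n$ so large that this last coefficient is at most $\frac1{2n}$, and let $\mathcal A:=\Phi^K(\mathcal N)$, a compact set. Then
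$$|\varphi_B(F)-\varphi_B(F')|\leq\tfrac1{2n}\|F-F'\|\qquad\text{for all }F,F'\in\mathcal A.$$
If $\mathcal A$ had positive measure, it would contain a Lebesgue density point $F$. Every unit tangent vector at $F$ would then be a limit of directions $(F'-F)/\|F'-F\|$ with $F'\in\mathcal A$ tending to $F$. This would give $\|\nabla\varphi_B(F)\|\leq\frac1{2n}$, contradicting (23). So $\mathcal A$ is null, and by Theorem 4, so is $\mathcal N$. ☐

Combining these results gives our main theorem.

**Theorem 10.** *Let $M\geq N\geq2$, let $\mathbb H_N$ be real or complex, and fix $t\in(0,\frac1{2M})$. The set $\mathcal U$ of those $F_0\in\mathbb S_N^M$ for which the descent (1) converges to a full spark unit norm tight frame is open and has full measure. For each $F_0\in\mathcal U$, there are $c\in(0,1)$ and $C>0$, depending on $F_0$ and $t$, such that for all $k\geq0$,*
$$\mathrm{FP}(F_{k+1})-\tfrac{M^2}N\leq(1-c)\Bigl(\mathrm{FP}(F_k)-\tfrac{M^2}N\Bigr),\qquad\|F_k-F_\infty\|\leq C(1-c)^{k/2}. \tag{25}$$
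*Moreover, $E_{k+1}\leq(1-2t\lambda+o(1))^2E_k$, where $\lambda>0$ is the least nonzero eigenvalue of $L_\infty^*L_\infty$. If $d=1$, then $\lambda\geq2/N^3$.*

*Proof.* Full spark is an open condition, so $\mathcal U$ is open by Theorem 4. It has full measure by Theorems 4 and 9.

Let $F_0\in\mathcal U$. If $M>N$ and $p\geq2$, then $\mathcal I_1$ would index more than $N_1$ vectors in a subspace of dimension $N_1<N$, contradicting full spark. So the second case of Theorem 6 cannot occur, and (11) holds. This gives the asymptotic rate, and also the first inequality of (25) for large $k$.

For each of the finitely many remaining $k$, either $E_k=0$ or $G_k\neq0$, since otherwise the descent would stop at a frame that is not tight. By Lemma 1, we may decrease $c$ so as to cover these $k$ as well. The second inequality of (25) follows from the first, since (5) and (8) give $\|F_k-F_\infty\|\leq t\sqrt{M/2}\,\sum_{j\geq k}E_j^{1/2}$. The last claim is Lemma 3(b). ☐

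We finish with the quantity $\delta$ in (2), which can now be controlled when $M$ is large and is identically zero when $M$ is small.

**Corollary 11.** *If $M>N(N-1)$, then $\inf_k\delta(F_k)>0$ for almost every $F_0$. If $M\leq N(N-1)/2$, then $\delta$ vanishes on all of $\mathbb S_N^M$.*

*Proof.* The function $\delta$ is continuous, and the infimum defining it is attained. A unit vector is orthogonal to at most $N-1$ vectors of a full spark frame. So if $M>N(N-1)$, then $\delta>0$ at every such frame. The frames lacking full spark form a null set. By Theorems 4 and 10, for almost every $F_0$ the compact set $\{F_0,F_1,\dots,F_\infty\}$ consists of full spark frames, which gives the first claim.

For the second, choose $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and to up to $N-n$ frame vectors not yet used. As $\sum_n(N-n)\geq M$, every $f_m$ can be made orthogonal to some $e_n$. ☐

In the second range, (2) gives no decrease at all, while Theorem 10 still gives a geometric rate from almost every frame. Theorem 7 shows that "almost every" is needed even among descents with a tight limit. We have not estimated how small the constant $c$ in (25) is for a random $F_0$, and we do not know whether it is at least an inverse polynomial in $M$ with high probability when $t=1/(4M)$.

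## References

[1] P.-A. Absil, R. Mahony and B. Andrews. *Convergence of the iterates of descent methods for analytic cost functions*. SIAM J. Optim., 16:531–547, 2005.

[2] E.M. Achour, U.L. Hryniewicz and M. Westdickenberg. *Avoidance of non-strict saddle points by blow-up*. arXiv:2511.23268.

[3] J.J. Benedetto and M. Fickus. *Finite normalized tight frames*. Adv. Comput. Math., 18:357–385, 2003.

[4] B.G. Bodmann and P.G. Casazza. *The road to equal-norm Parseval frames*. J. Funct. Anal., 258:397–420, 2010.

[5] J. Cahill, D.G. Mixon and N. Strawn. *Connectivity and irreducibility of algebraic varieties of finite unit norm tight frames*. SIAM J. Appl. Algebra Geom., 1:38–72, 2017.

[6] P.G. Casazza and M. Fickus. *Gradient descent of the frame potential*. Proc. Sampling Theory and Applications, 2009.

[7] P.G. Casazza, M. Fickus and D.G. Mixon. *Auto-tuning unit norm frames*. Appl. Comput. Harmon. Anal., 32:1–15, 2012.

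[8] F. Haiden, L. Katzarkov, M. Kontsevich and P. Pandit. *Semistability, modular lattices, and iterated logarithms*. arXiv:1706.01073.

[9] M.H. Holmes. *Critical convergence and transition laws for Tyler and Sinkhorn iterations*. arXiv:2612.50700.

[10] C. Josz and W. Ouyang. *Computing Kurdyka–Łojasiewicz exponents via composition and symmetry*. arXiv:2602.22553.

[11] T.C. Kwok, L.C. Lau and A. Ramachandran. *Spectral analysis of matrix scaling and operator scaling*. SIAM J. Comput., 50:1034–1102, 2021.

[12] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht. *First-order methods almost always avoid strict saddle points*. Math. Program., 176:311–337, 2019.

[13] D.G. Mixon, T. Needham, C. Shonkwiler and S. Villar. *Three proofs of the Benedetto–Fickus theorem*. arXiv:2112.02916.

[14] T. Needham and C. Shonkwiler. *Fusion frame homotopy and tightening fusion frames by gradient descent*. arXiv:2208.11045.

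[15] A. Neeman. *The topology of quotient varieties*. Ann. of Math., 122:419–459, 1985.

[16] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[17] C.T. Woodward. *Localization for the norm-square of the moment map and the two-dimensional Yang–Mills integral*. J. Symplectic Geom., 3:17–54, 2005.
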